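\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textit{Lemma}}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{remark}{\textit{Remark}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Can One Logarithmic Scale Connect Guessing, Source Coding, and Tasks Partitioning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the equivalence, due to Ashok Kumar et al., of five problems on a finite alphabet: Campbell's coding, Ar{\i}kan's guessing, memoryless guessing, tasks partitioning, and ordered tasks partitioning. Given a solution of one problem, we first sort the symbols by cost. We then place each symbol at the logarithm of its rank and read off solutions of all five problems. In particular, rounding these positions replaces both the partitioning lemma of Bunte and Lapidoth and the two-stage encoder of Bracher et al. Finally, we show that this conversion preserves asymptotic optimality for moments of positive order, for every source that has a R\'enyi entropy rate. In the tasks problems, the number of keys must tend to infinity and have a finite exponential rate, possibly zero. When a tasks problem is the starting point, this rate must not exceed the entropy rate. These conditions are weaker than the original ones.
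\end{abstract}

\section{Introduction}
\label{sec:intro}

Entropy measures the cost of identifying the outcome of a random experiment. When the cost is an average description length, the relevant quantity is Shannon entropy \cite{Shannon}. When it is a moment of order $\rho$, the relevant quantity is often the \emph{R\'enyi entropy} \cite{Renyi}
\[
H_\alpha(P):=\frac{1}{1-\alpha}\log\sum\nolimits_{x\in\X}P(x)^\alpha,\qquad \alpha:=\frac1{1+\rho}.
\]
Here $P$ is a distribution on a finite set $\X$, and $\log$ is to base $2$.

Campbell \cite{Campbell} obtained this quantity from exponential moments of code lengths. Ar{\i}kan \cite{Arikan} obtained it from moments of the number of guesses in Massey's guessing problem \cite{Massey}. Later it appeared in the tasks partitioning problem of Bunte and Lapidoth \cite{BL} and in the memoryless guessing problem of Huleihel et al.\ \cite{Huleihel}. Ashok Kumar et al.\ \cite{Kumar} added an ordered version of tasks partitioning and derived the lower bounds for all five problems from one moment inequality. Their main conclusion \cite[Sec.~V]{Kumar} concerns independent and identically distributed (i.i.d.) sources and $\rho>0$: under conditions on the number of keys, an asymptotically optimal solution of any of the five problems yields one for the others.

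The proof in \cite{Kumar} treats the problems in pairs. Coding and guessing are linked through results of Sundaresan \cite{SunLength} and Hanawal and Sundaresan \cite[Props.~1, 2]{HS}. The substantial step, from guessing to a partition, invokes the partitioning lemma \cite[Prop.~III.2]{BL}.

The most direct earlier treatment of that step known to us is due to Bracher, Hof, and Lapidoth \cite[Th.~8]{BHL}. To distribute $m$ tasks among $M$ keys, they choose an integer $\omega$ with $\omega(1+\lfloor\log\lceil m/\omega\rceil\rfloor)\le M$, which requires $M>\log m$. They split the guessing ranks by residue modulo $\omega$, rank each class afresh, and split each class again by the integer part of the logarithm of the new rank. Our starting point is that \emph{the last operation suffices on its own}, once the base of the logarithm is changed from $2$ to $(m+1)^{1/M}$.

\subsection{Our Contribution}
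This paper offers the following.
\begin{itemize}
\item A partition given by one formula, valid for every $M\ge1$. Its analysis consists of counting the integers in an interval.
\item One pointwise inequality (Theorem~\ref{thm:pointwise}) in place of the separate arguments for pairs of problems. It uses no partitioning lemma, Kraft--McMillan theorem, or estimate of harmonic sums.
\item The equivalence of \cite{Kumar} under weaker hypotheses (Theorem~\ref{thm:main}). For $\rho>0$, the source need only have a R\'enyi entropy rate $h$. As in \cite{Kumar}, the number of keys $M_n$ at block length $n$ has a finite rate $\gamma=\lim n^{-1}\log M_n$. The condition $M_n\ge n\log|\X|+3$ is relaxed to $M_n\to\infty$. For passing from tasks to the other problems, $\gamma=0$ is relaxed to $\gamma\le h$.
\end{itemize}
The other ingredients are known and are credited where they appear. The only result that we quote without proof, beyond elementary calculus, is the inequality between power means.

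Section~\ref{sec:moment} proves the moment inequality. Section~\ref{sec:problems} defines the five problems, Section~\ref{sec:connection} proves their equivalence, and Section~\ref{sec:summary} concludes.

\section{The Underlying Minimization Problem}
\label{sec:moment}

We begin with the moment inequality \cite[Prop.~1]{Kumar}. It is a form of H\"older's inequality, used in this way already in \cite{Campbell,Arikan}, and we prove it for completeness. Write $Z:=\sum_xP(x)^\alpha$, and let $P^{(\alpha)}(x):=P(x)^\alpha/Z$ be the \emph{escort} of $P$. Expectations are sums over the support, and $1/\infty=0$.

\begin{proposition}
\label{prop:moment}
Let $\rho\in(-1,0)\cup(0,\infty)$ and $k>0$. If $\psi:\X\to(0,\infty]$ satisfies $\sum_x1/\psi(x)\le k$, then
\[
\frac1\rho\log\E_P[\psi^\rho]\ge H_\alpha(P)-\log k,
\]
with equality if and only if $1/\psi=kP^{(\alpha)}$.
\end{proposition}

\begin{IEEEproof}
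The power mean inequality \cite[Th.~16]{HLP} says that $(\E[W^r])^{1/r}\le\E[W]$ for $0\ne r<1$ and any $W\ge0$ with finitely many values, with equality exactly when $W$ is constant. (The left side is $0$ if $r<0$ and $W$ takes the value $0$.) Apply it to $W:=1/(\psi P^{(\alpha)})$ under $P^{(\alpha)}$, with $r=-\rho$. Since $P=(ZP^{(\alpha)})^{1+\rho}$ and $Z^{1+\rho}=2^{\rho H_\alpha(P)}$, we get
\[
2^{H_\alpha(P)}\big(\E_P[\psi^\rho]\big)^{-1/\rho}
=\big(\E_{P^{(\alpha)}}[W^{-\rho}]\big)^{-1/\rho}
\le\E_{P^{(\alpha)}}[W]
=\sum_{x:P(x)>0}\frac1{\psi(x)}\le k.
\]
Both inequalities are tight exactly when $W=k$ on the support of $P$. The hypothesis then forces $1/\psi=0$ off the support.
\end{IEEEproof}

\section{Problem Statements}
\label{sec:problems}

From here on, $\rho>0$, $m:=|\X|\ge2$, and $b:=m+1$. (A one-letter alphabet is trivial.) In each problem, a solution assigns a \emph{cost} $\psi(x)\ge1$ to every symbol $x$, and the aim is to make $\E_P[\psi^\rho]$ small.

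\subsection{Campbell's Coding Problem}
A solution is a uniquely decodable binary code for $\X$. If the codeword of $x$ has length $L(x)$, its cost is $2^{L(x)}$.

\subsection{Ar{\i}kan's Guessing Problem}
A solution is a bijection $G:\X\to\{1,\dots,m\}$, called a guessing function. The cost of $x$ is its rank $G(x)$.

\subsection{Memoryless Guessing}
A solution is a distribution $\widehat P$ from which guesses are drawn independently. If the first correct guess is the $g$th, the penalty is $\binom{g+\rho-1}{g-1}$. For integer $\rho$, this is the penalty $g(g+1)\cdots(g+\rho-1)/\rho!$ of \cite{Huleihel}. If the symbol to be guessed is $x$ and $q:=\widehat P(x)>0$, the binomial series gives the expected penalty
\[
\sum_{g\ge1}\binom{g+\rho-1}{g-1}q(1-q)^{g-1}=q^{-\rho}.
\]
The cost of $x$ is therefore $1/\widehat P(x)$, which is infinite if $x$ is never guessed.

\subsection{Tasks Partitioning and Its Ordered Version}
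Given $M$ keys, a solution of the tasks partitioning problem is a partition of $\X$ into at most $M$ blocks. The cost of $x$ is the size $A(x)$ of its block. In the ordered version, each block also carries an order, and the cost of $x$ is its position $N(x)$ in its block. Thus $N\le A$. All our upper bounds on $N$ come from this inequality, so they hold for every order, including the order of decreasing probability used in \cite{Kumar}.

\medskip
We attach two numbers $k$ and $\theta$ to each problem. They will measure the change in cost on passing to the guessing problem and on returning from it.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Problem & Cost $\psi$ & $k$ & $\theta$\\
\hline
Campbell's coding & $2^L$ & $2$ & $2\log b$\\
Ar{\i}kan's guessing & $G$ & $1$ & $1$\\
Memoryless guessing & $1/\widehat P$ & $1$ & $\log b$\\
Tasks partitioning & $A$ & $M$ & $b^{1/M}-1$\\
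Ordered tasks partitioning & $N$ & $M$ & $b^{1/M}-1$\\
\hline
\end{tabular}
\end{center}

\section{Operational Equivalence of the Problems}
\label{sec:connection}

\subsection{From Any Problem to Guessing}
The first step is to sort. This idea goes back at least to Wyner \cite{Wyner}; see also \cite[Prop.~2]{HS} and \cite[Lemma~5, Th.~8]{BHL}.

\begin{lemma}
\label{lem:sort}
Given a solution of any of the five problems, with cost $\psi$, let $G$ rank the symbols by increasing cost, breaking ties arbitrarily. Then $G\le k\psi$.
\end{lemma}

\begin{IEEEproof}
For $t\ge1$, at most $kt$ symbols have cost at most $t$. Indeed, fewer than $2t$ binary strings have length at most $\log t$; at most $t$ symbols have rank at most $t$; at most $t$ symbols have probability at least $1/t$; and each block contains at most $t$ symbols of cost at most $t$. Now take $t=\psi(x)$.
\end{IEEEproof}

\subsection{From Guessing to Any Problem}
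The second step puts the ranks on a logarithmic scale. We use the chord bound
\begin{equation}
\label{eq:chord}
2^t\le1+t\qquad(0\le t\le1).
\end{equation}

\begin{lemma}
\label{lem:scale}
Every guessing function $G$ yields, for each of the five problems, a solution with cost $\psi\le\lceil\theta G\rceil$.
\end{lemma}

\begin{IEEEproof}
For guessing, keep $G$. For the other problems, place $x$ at
\[
u(x):=\log_bG(x)\in[0,1).
\]

\noindent\textit{Both tasks problems: round the positions.}
Give $x$ the key
\begin{equation}
\label{eq:key}
j=\lfloor Mu(x)\rfloor\in\{0,\dots,M-1\}.
\end{equation}
The ranks with this key are the integers in $[b^{j/M},b^{(j+1)/M})$. This half-open interval has length $\theta b^{j/M}\le\theta G(x)$. Hence $N(x)\le A(x)\le\lceil\theta G(x)\rceil$.

\smallskip
\noindent\textit{Memoryless guessing: take the gaps.}
Let $\widehat P(x):=\log_b(1+1/G(x))$, the distance from $u(x)$ to the next position, or to $1$ if $x$ is last. These gaps sum to $1$, and \eqref{eq:chord} gives $1/\widehat P(x)\le G(x)\log b$.

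\smallskip
\noindent\textit{Coding: truncate the positions.}
Encode $x$ by the first $L(x):=\lceil-\log\widehat P(x)\rceil$ binary digits of $u(x)$. If $G(y)>G(x)$, then $L(y)\ge L(x)$ and $u(y)-u(x)\ge\widehat P(x)\ge2^{-L(x)}$, so the two codewords differ within their first $L(x)$ digits. The code is thus prefix-free, and $2^{L(x)}\le2/\widehat P(x)\le2G(x)\log b$.
\end{IEEEproof}

The gaps form Benford's law \cite{Benford} in base $b$. They take the place of the distribution proportional to $1/G$ in \cite{SunLength,HS}, and the code is Shannon's code \cite{Shannon} for them.

\subsection{The Equivalence}
By \emph{conversion} we mean the construction of Lemma~\ref{lem:sort} followed by that of Lemma~\ref{lem:scale}. It uses neither $P$ nor $\rho$. Primes refer to the target problem.

\begin{theorem}
\label{thm:pointwise}
For any two of the five problems, with any numbers of keys, conversion turns a solution of the first with cost $\psi$ into a solution of the second with cost
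\begin{equation}
\label{eq:pointwise}
\psi'(x)\le\lceil\theta'k\,\psi(x)\rceil\qquad(x\in\X).
\end{equation}
Consequently, for every distribution $P$ and every $\rho>0$,
\begin{equation}
\label{eq:moments}
\E_P[(\psi')^\rho]\le1+(2\theta'k)^\rho\,\E_P[\psi^\rho].
\end{equation}
\end{theorem}

\begin{IEEEproof}
The two lemmas give \eqref{eq:pointwise}. For \eqref{eq:moments}, use $\lceil t\rceil\le\max\{1,2t\}$, as in \cite{BL}.
\end{IEEEproof}

We now pose the problems on the alphabets $\X^n$, so that $b$ becomes $b_n=m^n+1$. We assume the following.
\begin{enumerate}
\item[(i)] The source distributions $P_n$ on $\X^n$ have a R\'enyi entropy rate $h:=\lim_nH_\alpha(P_n)/n$. For an i.i.d.\ source with marginal $P$, this holds with $h=H_\alpha(P)$.
\item[(ii)] In a tasks problem, the number of keys $M_n$ tends to infinity, and the \emph{rate} $\gamma:=\lim_n(\log M_n)/n$ exists and is finite.
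\end{enumerate}
The other three problems are given the rate $\gamma:=0$. A sequence of solutions with costs $\psi_n$ is \emph{asymptotically optimal} if
\[
\lim_{n\to\infty}\frac1{n\rho}\log\E_{P_n}[\psi_n^\rho]=h-\gamma\quad\text{when }\gamma\le h,
\qquad
\lim_{n\to\infty}\E_{P_n}[\psi_n^\rho]=1\quad\text{when }\gamma>h.
\]
This is the notion used in \cite{Kumar}, with the boundary case $\gamma=h$ included.

\begin{theorem}
\label{thm:main}
Let $\rho>0$, and assume (i) and (ii).
\begin{enumerate}
\item[(a)] In each of the five problems, every sequence of solutions satisfies
\[
\liminf_{n\to\infty}\frac1{n\rho}\log\E_{P_n}[\psi_n^\rho]\ge h-\gamma.
\]
\item[(b)] Conversion turns an asymptotically optimal sequence for any of the problems, of rate $\gamma\le h$, into an asymptotically optimal sequence for any of the problems, of any rate $\gamma'$.
\item[(c)] Each of the problems has an asymptotically optimal sequence.
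\item[(d)] At every rate, an asymptotically optimal sequence for either tasks problem yields one of the same rate for the other. The number of keys is unchanged in passing to the ordered problem, and becomes $\lceil M_n\log b_n\rceil$ in the opposite direction.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In every problem,
\begin{equation}
\label{eq:rates}
\log k_n=n\gamma+o(n),\qquad\log\theta_n=-n\gamma+o(n).
\end{equation}
This is immediate from the table, except for $\theta_n$ in the tasks problems. There $\theta_n=e^{s_n}-1$ with $s_n:=(\ln b_n)/M_n$, and $s_n=o(n)$ because $M_n\to\infty$. Since $s\le e^s-1\le se^s$, we get $\log\theta_n=\log s_n+o(n)=-n\gamma+o(n)$.

\smallskip
\noindent\textit{Part (a):}
Convert to memoryless guessing. The two lemmas give a distribution with $1/\widehat P_n\le k_n\psi_n\log b_n$, since no rounding occurs in this case. Proposition~\ref{prop:moment}, applied to $1/\widehat P_n$ with $k=1$, gives
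\[
H_\alpha(P_n)\le\frac1\rho\log\E_{P_n}[\psi_n^\rho]+\log k_n+\log\log b_n.
\]
Divide by $n$ and let $n\to\infty$.

\smallskip
\noindent\textit{Part (b):}
By hypothesis, $\E_{P_n}[\psi_n^\rho]=2^{n\rho(h-\gamma+o(1))}$. Hence \eqref{eq:moments} and \eqref{eq:rates} give
\[
1\le\E_{P_n}[(\psi_n')^\rho]\le1+2^{n\rho(h-\gamma'+o(1))}.
\]
If $\gamma'>h$, the right side tends to $1$. Otherwise its exponent matches the lower bound in (a).

\smallskip
\noindent\textit{Part (c):}
By the equality case of Proposition~\ref{prop:moment}, the escorts $P_n^{(\alpha)}$ are asymptotically optimal for memoryless guessing. This problem has rate $0\le h$, so (b) applies.

\smallskip
\noindent\textit{Part (d):}
By (a), and since costs are at least $1$, it suffices to keep the rate and increase no cost. One direction is $N_n\le A_n$. For the other, convert with $M_n':=\lceil M_n\log b_n\rceil$ keys, which has the same rate. By \eqref{eq:chord}, $\theta_n'\le2^{1/M_n}-1\le1/M_n$, so \eqref{eq:pointwise} gives $A_n'\le N_n$.
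\end{IEEEproof}

\begin{remark}
The hypotheses of \cite{Kumar}, an i.i.d.\ source and $M_n\ge n\log m+3$ with a rate $\gamma$, imply (i) and (ii). The case $\gamma=0$ of part (b) contains Propositions 15--18 of \cite{Kumar}, as well as the passage from memoryless guessing to every other problem. Part (c) contains Propositions 8 and 12 there. Part (d) gives the link between the two tasks problems.
\end{remark}

\begin{remark}
The extra keys in (d) are unnecessary when $\gamma\le h$, by (b). For i.i.d.\ sources they can be avoided at every rate, still without knowing $P$. Partition $\X^n$ into its at most $(n+1)^m$ type classes. The escort is constant on each class, so $A_n\le1/P_n^{(\alpha)}$. By (a) and the proof of (c), these partitions are asymptotically optimal at rate $0$. Part (b) converts them into asymptotically optimal partitions for any $\{M_n\}$ satisfying (ii). Such universal solutions are known \cite{AM,MC}, \cite[Th.~V.1]{BL}. Unlike the conversion in (d), they make no use of the given solution.
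\end{remark}

\medskip
\noindent\textbf{Mismatch Case}:
Suppose that solutions are designed for a distribution $Q$ of full support on $\X$, while the true distribution is $P$. Sundaresan's divergence \cite{Sundaresan} can be written as $I_\alpha(P,Q)=\rho^{-1}\log\E_P[(Q^{(\alpha)})^{-\rho}]-H_\alpha(P)$. Converting the memoryless solution $Q^{(\alpha)}$ and applying \eqref{eq:moments} therefore gives, in each of the five problems, a solution that depends only on $Q$ and $\rho$ and satisfies
\[
\E_P[\psi^\rho]\le1+(2\theta)^\rho\,2^{\rho(H_\alpha(P)+I_\alpha(P,Q))}.
\]

\section{Summary and Concluding Remarks}
\label{sec:summary}

We derived the equivalence of \cite{Kumar} from two operations: sorting the symbols by cost, and placing their ranks on a logarithmic scale. Rounding the positions gives a partition, their gaps give a guessing distribution, and their leading digits give a code. The resulting comparison holds symbol by symbol, and R\'enyi entropy is needed only to identify the common exponent.

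We have not sought the best one-shot constants. For large $M$, our moment bound for tasks partitioning is weaker than \cite[Th.~I.1]{BL} by a factor of order $\log m$ in the number of keys. This factor has no effect on Theorem~\ref{thm:main}. It would be of interest to know whether a rule as simple as \eqref{eq:key} also serves for distributed task encoding \cite{BLP}.

\end{document}
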